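\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\ell}}

\begin{document}
\title{The Price of Priority in Mixed-Autonomy Ride-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady-state model of Wei, Pedarsani and Coogan, in which a platform serves equidistant locations with human-driven vehicles (HVs) and autonomous vehicles (AVs). Their main theorem states that HV priority, AV priority and weighted assignment yield the same optimal profit. We show that this equality can fail, and we replace it with bounds on the profit that a rule can lose, measured as a fraction of operating cost. Let $\beta$ be the probability that a driver stays for another period, and let $k$ be the cost of an AV relative to a driver. For AV priority, we determine the worst-case loss over all networks exactly, for every $\beta$ and $k$. For HV priority, we determine it exactly except when $(1+\beta)/2<k<1$, where we give upper and lower bounds. Next, we show that every assignment rule loses at most $(1-\beta)/4$ of operating cost, without concavity or connectivity assumptions. Finally, as $\beta\to1$ with $k=1-\kappa(1-\beta)$ and $\kappa\in(0,1)$ fixed, the worst-case gap is asymptotic to $\kappa(1-\kappa)(1-\beta)$ for each of the six ordered pairs of the three rules.
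\end{abstract}

\section{Introduction}
\label{sec:intro}

A ride-sharing platform that operates autonomous vehicles (AVs) together with human-driven vehicles (HVs) must decide which type takes a ride when both are waiting. The decision matters beyond the current ride, because it determines which type is available at the destination, and drivers eventually leave the platform while AVs do not.

Bimpikis, Candogan and Saban \cite{BCS} introduced a network model of pricing with HVs only. AVs were added to it in \cite{WRPC}, under the rule that HVs are assigned first. Wei, Pedarsani and Coogan \cite{WPC} then compared HV priority, AV priority and a weighted rule. Their Theorems 3 and 4 state that the three rules have the same optimal solutions, and hence the same optimal profit, on strongly connected networks with concave revenue. Mixed fleets with strategic drivers have also been studied in other models \cite{BWY,GWDC}. In particular, for a model with commissions and driver queues, Gao et al.\ \cite{GWDC} show that an AV-first policy can be suboptimal and loses at most 20\% on two-region networks. Their bound does not apply to the model of \cite{WPC}, and ours do not apply to theirs.

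In this paper, we ask how far apart the optimal profits in the model of \cite{WPC} can be. Let $\beta$ be the drivers' retention probability and $k$ the relative cost of an AV. We measure the profit lost by one rule against another as a fraction of the operating cost under the better rule. An elementary argument shows that nothing is lost unless $1/(2-\beta)<k<1$. In that range, our findings are the following.
\begin{enumerate}
\item The worst-case loss of AV priority, against either of the other two rules, is exactly
\[
\frac{q_A(1-k)}{1-k+kq_A},\qquad q_A=\min\{k(2-\beta)-1,\ \beta(k-\beta)\}.
\]
\item The worst-case loss of HV priority against AV priority is also positive. For $k\le(1+\beta)/2$, it equals an explicit maximum over one integer. For larger $k$, the same expression is an upper bound, and we give a lower bound of similar form.
\item Every assignment rule can serve the same riders at the same prices as any other, with an operating cost that is higher by a fraction of at most $(\sqrt{2-\beta}-1)/2\le(1-\beta)/4$.
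\item Let $\beta\to1$ with $k=1-\kappa(1-\beta)$ and $\kappa\in(0,1)$ fixed. Then the worst-case loss is asymptotic to $\kappa(1-\kappa)(1-\beta)$ for all six ordered pairs of the three rules. The same holds for every continuous location-independent rule against the best assignment.
\end{enumerate}

Our lower bounds use strongly connected networks and uniform willingness to pay, so Theorems 3 and 4 of \cite{WPC} are false as stated. Their proofs rely on merging groups of locations into single locations. This step does not preserve the optimization problem, since the flows out of a group depend on how each vehicle type is distributed within it. We use the model of \cite{WPC} but none of its results. To our knowledge, no worst-case comparison of assignment rules was previously available for this model. For fixed $\beta$, we do not determine the exact loss of weighted assignment, nor that of HV priority when $(1+\beta)/2<k<1$.

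Section \ref{sec:model} defines the model, and Section \ref{sec:profit} reduces the comparison of profits to a comparison of costs. Section \ref{sec:convex} proves the bound for arbitrary rules. Section \ref{sec:strict} contains the main results, on AV and HV priority. Section \ref{sec:weighted} treats weighted assignment, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:model}

Inequalities, maxima, minima and positive parts of vectors are taken entrywise. For $v\ge0$, we write $|v|=\sum_iv_i$.

\subsection{Model Definition}

\underline{\emph{Riders.}} There are $n\ge2$ equidistant locations. In each period, a mass $\theta_i$ of potential riders appears at $i$, and a fraction $\alpha_{ij}$ of them wish to go to $j$. The matrix $\mathbf A=[\alpha_{ij}]$ is row-stochastic with zero diagonal. We write $T=\mathbf A^{\top}$, so that $|Tv|=|v|$. Willingness to pay has a continuous distribution function $F$ with support $[0,\bar p]$. A price $p_i$ therefore produces the demand $d_i=\theta_i(1-F(p_i))$.

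\underline{\emph{Vehicles.}} After each period, a driver stays with probability $\beta\in(0,1)$, and we put $\eps=1-\beta$. Each driver who joins costs the platform the outside option $\omega>0$. An AV never leaves and costs $s>0$ per period. We choose the unit of money so that $\eps\omega=1$. The relative cost $k=s/(\eps\omega)$ then equals $s$.

The next assumption is made in \cite{WPC}. Our lower bounds satisfy it, and our upper bounds do not need it.

\begin{assum}
\label{as:standard}
The graph of $\mathbf A$ is strongly connected, $\theta_i>0$ for all $i$, the function $t\mapsto tF^{-1}(1-t)$ is concave, and $\min\{1,k\}<\bar p$.
\end{assum}

\subsection{Assignment Rules}

Let $x_i$ and $z_i$ be the masses of HVs and AVs at $i$, and let $a_i$ and $b_i$ be the masses of rides that they serve.

\begin{definition}
An \emph{assignment rule} $\pi$ is a family of functions $h_i(x,z,d)$, defined for nonnegative arguments with $x+z\ge d$, such that $(d-z)^+\le h_i(x,z,d)\le\min\{x,d\}$. It prescribes $a_i=h_i(x_i,z_i,d_i)$ and $b_i=d_i-a_i$. The rule is \emph{location-independent} if one function $h$ is used at all locations of all networks.
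\end{definition}

The three rules of \cite{WPC} are continuous and location-independent:
\[
h^{\HV}=\min\{x,d\},\qquad h^{\AV}=(d-z)^+,\qquad h^{\W}=\frac{dx}{x+z},
\]
where $h^{\W}(0,0,0)=0$.

\section{Profit Maximization under an Assignment Rule}
\label{sec:profit}

Let $\delta_i$ be the mass of drivers who join at $i$, and let $y_{ij}$ and $r_{ij}$ be the masses of unassigned HVs and AVs that move from $i$ to $j$. The optimal profit $\Phi_\pi$ is the value of the following problem in nonnegative variables:
\begin{align}
\sup\quad&\sum_ip_id_i-\omega|\delta|-s|z|\nonumber\\
\text{s.t.}\quad&d_i=\theta_i(1-F(p_i))=a_i+b_i,\nonumber\\
&x_i=\beta\Big[(Ta)_i+\sum_jy_{ji}\Big]+\delta_i,\qquad \sum_jy_{ij}=x_i-a_i,\nonumber\\
&z_i=(Tb)_i+\sum_jr_{ji},\qquad \sum_jr_{ij}=z_i-b_i,\nonumber\\
&a_i=h_i(x_i,z_i,d_i)\qquad\forall i.\label{eq:P}
\end{align}
For $\pi=\HV,\AV,\W$, these are the three problems compared in \cite[Theorems 3 and 4]{WPC}. We write $\pi=*$ when the last constraint is dropped. By compactness, the supremum is attained for $*$ and for continuous rules. We call $\omega|\delta|+s|z|$ the \emph{operating cost}.

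\begin{definition}
\label{def:gap}
Fix $\beta$ and $k$, and let each of $\pi,\pi'$ be $*$ or a continuous location-independent rule. The \emph{worst-case gap} $\Gamma(\pi,\pi')$ is the least $\Gamma\ge0$ such that
\[
\Phi_{\pi'}-\Phi_\pi\le\Gamma K'
\]
whenever Assumption \ref{as:standard} holds and $K'$ is the operating cost of an optimal solution under $\pi'$.
\end{definition}

Equality of the three optimal profits would mean that $\Gamma$ vanishes on all pairs from $\{\HV,\AV,\W\}$. To compute $\Gamma$, we first eliminate $\delta$, $y$ and $r$.

\begin{lemma}
\label{lem:state}
Nonnegative vectors $a,b,x,z$ satisfy the vehicle flow constraints in \eqref{eq:P} for some $\delta,y,r\ge0$ if and only if
\begin{equation}
x\ge\max\{a,\beta Ta\},\qquad z\ge\max\{b,Tb\}.
\label{eq:state}
\end{equation}
The operating cost is then $|x|+k|z|$.
\end{lemma}

\begin{proof}
Necessity is immediate, and summing the HV constraints gives $|\delta|=\eps|x|$. Conversely, put $u=x-\beta Ta\ge0$ and $y_{ij}=(x_i-a_i)u_j/|u|$. Since $|u|\ge\beta|x-a|$, we have $\delta_j=u_j-\beta\sum_iy_{ij}\ge0$. If $|u|=0$, then $x=0$ and we take $y=0$. Similarly, put $v=z-Tb$, note that $|v|=|z-b|$, and take $r_{ij}=(z_i-b_i)v_j/|v|$, or $r=0$ if $|v|=0$.
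\end{proof}

A \emph{split} of a demand vector $d$ is a pair $a,b\ge0$ with $a+b=d$. A \emph{$\pi$-state} is a split together with $x,z$ that satisfy \eqref{eq:state} and the rule $\pi$. Let $C_\pi(d)$ be the infimum of the operating cost over $\pi$-states. For a split, define
\[
e=(a-\beta Ta)^+,\qquad f=(b-Tb)^+,\qquad I=|(\beta Ta-a)^+|=|e|-\eps|a|.
\]
Thus $e$ and $f$ are the vehicles needed beyond those arriving with riders, and $I$ is the mass of arriving HVs left unassigned. The smallest fleets allowed by \eqref{eq:state} have sizes $X=|a|+I$ and $Z=|b|+|f|$. Their cost is
\begin{equation}
K(a,b)=X+kZ=\sum_i\big(\beta a_i+kb_i+e_i+kf_i\big).
\label{eq:K}
\end{equation}
We call the $i$th summand the \emph{charge} of location $i$.

By \eqref{eq:state}, the splits that occur under the two strict priorities satisfy
\begin{equation}
\HV:\ \ a\ge\min\{d,\beta Ta\},\qquad\qquad \AV:\ \ b\ge\min\{d,Tb\}.
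\label{eq:adm}
\end{equation}
Conversely, if a split satisfies one of these conditions, then its smallest fleets obey the corresponding rule. Hence $C_*(d)$ is the minimum of $K$ over all splits, while $C_{\HV}(d)$ and $C_{\AV}(d)$ are its minima subject to the respective condition in \eqref{eq:adm}.

A \emph{test network} is a pair $(\mathbf A,d)$ with $d\ge0$ and $d\ne0$. It need not be strongly connected. The next lemma turns a cost gap on a test network into a profit gap.

\begin{lemma}
\label{lem:transfer}
For $\pi,\pi'$ as in Definition \ref{def:gap} and any test network,
\[
\Gamma(\pi,\pi')\ge C_\pi(d)/C_{\pi'}(d)-1.
\]
This remains true if only uniform distributions $F$ are allowed.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. Add a location $0$ with $d_0=0$, whose riders go uniformly to the old locations. From each old location, send a fraction $\eta$ of the riders to $0$ and multiply the other fractions by $1-\eta$. Put $\theta_i=2d_i+\eta^2$, and let $F$ be uniform on $[0,1/\eta]$. Assumption \ref{as:standard} holds. The revenue from a demand vector $v$ is $R_\eta-P_\eta(v)$, where
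\[
R_\eta=\frac{|\theta|}{4\eta},\qquad P_\eta(v)=\sum_i\frac{(v_i-\theta_i/2)^2}{\eta\theta_i}.
\]
In particular, $P_\eta(d)=O(\eta)$.

A state of the test network becomes a state of the new network, under the same rule, if we add $x_0=\beta\eta|a|$ and $z_0=\eta|b|$. Therefore
\[
K'\le R_\eta-\Phi_{\pi'}\le C_{\pi'}(d)+O(\eta),
\]
where the first inequality uses $P_\eta\ge0$. Likewise $R_\eta-\Phi_\pi=O(1)$. So optimal solutions under $\pi$ have bounded fleets and bounded $P_\eta$, and their demand vectors tend to $d$ as $\eta\to0$. By continuity, each limit point of their states, with location $0$ deleted, is a $\pi$-state of the test network. Hence $R_\eta-\Phi_\pi\ge C_\pi(d)-o(1)$. Subtracting gives $\Phi_{\pi'}-\Phi_\pi\ge C_\pi(d)-C_{\pi'}(d)-o(1)$, and the claim follows.
\end{proof}

\section{A Convex Benchmark for All Assignment Rules}
\label{sec:convex}

The profit $\Phi_*$ is the maximum of revenue minus $K(a,b)$. Since $K$ is convex, computing $\Phi_*$ is a convex problem under Assumption \ref{as:standard}. We now compare an arbitrary rule with this benchmark. Put
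\[
q=k(2-\beta)-1=k\eps-(1-k).
\]

\begin{lemma}
\label{lem:pure}
For every rule $\pi$ and every split $(a,b)$ of $d$,
\begin{align}
C_\pi(d)-K(a,b)&\le(1-k)Z,\label{eq:hvonly}\\
C_\pi(d)-K(a,b)&\le q|a|-(1-k)I.\label{eq:avonly}
\end{align}
\end{lemma}

\begin{proof}
A fleet of a single type obeys every rule. Serving $d$ with HVs costs $|\max\{d,\beta Td\}|\le X+Z$, which gives \eqref{eq:hvonly}. Serving it with AVs costs
\[
k|\max\{d,Td\}|\le k\big(Z+|a|+|(a-Ta)^+|\big)\le k\big(Z+|a|+|e|\big).
\]
Substituting $|e|=\eps|a|+I$ gives \eqref{eq:avonly}.
\end{proof}

The range of interest is
\begin{equation}
\frac1{2-\beta}<k<1,
\label{eq:range}
\end{equation}
in which $q>0$ and $0<k-\beta<\eps$. In this range, define for $t>0$
\[
\gamma(t)=\Big(\frac1t+\frac k{1-k}\Big)^{-1}=\frac{t(1-k)}{1-k+kt}.
\]
Adding the inequalities $\Lambda/t\le X$ and $k\Lambda/(1-k)\le kZ$ shows that
\begin{equation}
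\Lambda\le\min\{tX,(1-k)Z\}\quad\Longrightarrow\quad\Lambda\le\gamma(t)(X+kZ).
\label{eq:combine}
\end{equation}

\begin{thm}
\label{thm:all}
Let $\pi$ be any assignment rule on any network. If \eqref{eq:range} fails, then $\Phi_\pi=\Phi_*$. If \eqref{eq:range} holds, then for every $d$,
\[
C_\pi(d)\le(1+\gamma(q))\,C_*(d),\qquad\text{and}\qquad\gamma(q)\le\frac{\sqrt{2-\beta}-1}2\le\frac{1-\beta}4.
\]
In this case, a solution with operating cost $K'$ under any rule has profit at most $\Phi_\pi+\gamma(q)K'$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:pure} to a split that attains $C_*(d)$. If $k\ge1$, the right side of \eqref{eq:hvonly} is nonpositive. If $k\le1/(2-\beta)$, the right side of \eqref{eq:avonly} is nonpositive. Otherwise, \eqref{eq:combine} applies with $t=q$. The statements about profit follow by keeping the prices fixed.

Finally, $1/\gamma(q)=\chi(\log(k(2-\beta)))+\chi(\log(1/k))$, where $\chi(u)=1/(\exp u-1)$ is convex on $(0,\infty)$. The two arguments sum to $\log(2-\beta)$, so $1/\gamma(q)\ge2/(\sqrt{2-\beta}-1)$.
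\end{proof}

\section{The Gap between HV Priority and AV Priority Assignments}
\label{sec:strict}

We assume \eqref{eq:range} throughout this section. The main results are Theorems \ref{thm:av} and \ref{thm:hv}, and both rest on two lemmas.

The first lemma enlarges the share of one vehicle type until its priority condition holds. The construction is a standard monotone fixed-point argument, of the kind used for clearing vectors in \cite{EN}.

\begin{lemma}
\label{lem:complete}
Let $c\in(0,1]$ and $0\le v\le d$. There is a vector $v'$ with $v\le v'\le d$ such that, for $\Delta=v'-v$:
\begin{enumerate}
\item $v'\ge\min\{d,cTv'\}$;
\item $(v'-cTv')^+\le(v-cTv)^+$;
\item $\Delta_i\ge c(T\Delta)_i$ whenever $v_i'<d_i$.
\end{enumerate}
It can be found by solving one linear program.
\end{lemma}

\begin{proof}
Let $u=(v-cTv)^+$ and $\Psi(w)=\min\{d,cTw+u\}$. This map is monotone and continuous, so its iterates from $d$ decrease to a fixed point $v'$. Every $w\ge0$ with $w\le\Psi(w)$ lies below all these iterates. Hence $v\le v'$, and $v'$ is the unique maximizer of $|w|$ subject to $0\le w\le d$ and $w\le cTw+u$. The first two properties follow from $v'=\Psi(v')$. If $v_i'<d_i$, then $v_i'=c(Tv')_i+u_i\ge c(T\Delta)_i+v_i$.
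\end{proof}

The second lemma concerns a subnetwork that favors HVs. A \emph{feeder} of size $M>0$ and leak $\rho\in[0,1]$ consists of three locations $o,u,u'$ with demands
\[
d_o=(\eps+\beta\rho)M,\qquad d_u=d_{u'}=\beta(1-\rho)M/2,
\]
which sum to $M$. Each of the three sends a fraction $\rho$ of its rides to a location outside the feeder. The remaining rides from $o$ are divided equally between $u$ and $u'$, those from $u$ go to $u'$, and those from $u'$ go to $u$.

\begin{lemma}
\label{lem:feeder}
Suppose that no outside ride enters the feeder and that HVs serve a fraction $t$ of its rides. Put $I_0=\beta\rho M$. Then the total charge of the feeder is at least
\[
M+I_0+(1-t)\big(qM-(1-k)I_0\big),
\]
with equality if $t=1$. If outside rides enter at $u$, the bound decreases by at most their mass.
\end{lemma}

\begin{proof}
All sums are over the feeder. Since no ride arrives at $o$, we have $\sum(e_i+f_i)\ge d_o$. Also
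\[
\sum e_i\ge\sum(a-\beta Ta)_i=tM-\beta(1-\rho)tM=td_o.
\]
Thus $\sum(e_i+kf_i)\ge kd_o+(1-k)td_o$, and the charge is at least $t(\beta M+d_o)+(1-t)k(M+d_o)$. This is the stated expression. If $t=1$, then $e_u=e_{u'}=0$, which gives equality. Outside rides entering at $u$ affect only the estimate of $\sum e_i$, and by at most their mass.
\end{proof}

\subsection{AV Priority Assignment}

\begin{thm}
\label{thm:av}
Assume \eqref{eq:range}, and let $q_A=\min\{q,\beta(k-\beta)\}$ and $\gamma_{\AV}=\gamma(q_A)$. Then $C_{\AV}(d)\le(1+\gamma_{\AV})C_*(d)$ for every network and every $d$, and
\[
\Gamma(\AV,\HV)=\Gamma(\AV,\W)=\Gamma(\AV,*)=\gamma_{\AV}>0.
\]
\end{thm}

\begin{proof}
\underline{Step 1}: We prove the upper bound. Take any split $(a,b)$ and apply Lemma \ref{lem:complete} to $b$ with $c=1$. This gives $b'=b+\Delta$ and $a'=a-\Delta$, which satisfy the AV condition in \eqref{eq:adm} and $f'\le f$.

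If $b_i'=d_i$, then $e_i'=0$. Otherwise $(T\Delta)_i\le\Delta_i$, so $e_i'\le(e_i-\eps\Delta_i)^+$. In both cases,
\[
e_i-e_i'\ge\min\{e_i,\eps\Delta_i\}\ge(k-\beta)\min\{e_i,\Delta_i\}.
\]
Using \eqref{eq:K}, then $\Delta\le a$ and $e\le a$, and then $|e|\ge\eps|a|$, we obtain
\[
K(a',b')-K(a,b)\le(k-\beta)|(\Delta-e)^+|\le(k-\beta)(|a|-|e|)\le\beta(k-\beta)X.
\]
Together with Lemma \ref{lem:pure}, this gives $C_{\AV}(d)-K(a,b)\le\min\{q_AX,(1-k)Z\}$. The cost bound follows from \eqref{eq:combine}. Keeping prices fixed, we see that all three gaps are at most $\gamma_{\AV}$.

\underline{Step 2}: We construct a test network. Take a feeder with $M=1$ and $\rho=0$, so that $d_o=\eps$ and $d_u=d_{u'}=\beta/2$. Add two locations $w,w'$, each with demand $m/2$, where $m=q_A/(1-k)$. All rides from $w$ go to $w'$. A small fraction $\eta>0$ of the rides from $w'$ go to $u$, and the rest go to $w$.

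Serve the feeder with HVs and $w,w'$ with AVs. This split satisfies the HV condition, so $C_{\HV}(d)\le1+km+O(\eta)$.

For the weighted rule, change this split by setting $b_u=b_{u'}=\sqrt\eta$. At $i\in\{u,u'\}$, take $(x_i,z_i)=t_i(a_i,b_i)$ with
\[
t_i=\max\{1,\ \beta(Ta)_i/a_i,\ (Tb)_i/b_i\}=1+O(\sqrt\eta).
\]
Use the smallest fleets at the other locations, where only one type is present. This is a $\W$-state, so $C_{\W}(d)\le1+km+O(\sqrt\eta)$.

\underline{Step 3}: We bound $C_{\AV}(d)$ from below. Consider any split that satisfies the AV condition. No outside ride enters $\{w,w'\}$, so $e_w+e_{w'}\ge\eps(a_w+a_{w'})$. The charge of this pair is therefore at least $a_w+a_{w'}+k(b_w+b_{w'})$.

Suppose that $b_{w'}=0$. Since \eqref{eq:adm} gives $b_{w'}\ge b_w$, the pair has charge at least $m=km+q_A$. The feeder has charge at least $1-O(\eta)$ by Lemma \ref{lem:feeder}.

Suppose instead that $b_{w'}>0$. Then \eqref{eq:adm} gives $b_{u'}\ge b_u$ and $b_u\ge\min\{\beta/2,\ b_{u'}+\eta b_{w'}\}$. These inequalities force $b_u=b_{u'}=\beta/2$. The charge of $o$ is $(1+\beta)a_o+2kb_o$, so the feeder has charge at least
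\[
k\beta+\eps\min\{2k,1+\beta\}=1+q_A.
\]
The pair has charge at least $km$.

Both cases give $C_{\AV}(d)\ge1+km+q_A-O(\eta)$. Since $q_A/(1+km)=\gamma_{\AV}$ and $C_*\le C_{\HV}$, Lemma \ref{lem:transfer} completes the proof as $\eta\to0$.
\end{proof}

For example, let $\beta=0.8$ and $k=0.9$, and scale the network of Step 2 to have demands $(1,2,2,2,2)$. As $\eta\to0$, the optimal cost tends to $8.6$ under HV priority and to $9$ under AV priority. An arbitrarily small stream of AVs enters the loop $\{u,u'\}$, always receives a ride there, and displaces every driver.

Note that $\beta(k-\beta)-q=\eps(1+\beta-2k)$. Hence $q_A=q$ for $k\le(1+\beta)/2$. In that range Theorem \ref{thm:all} is exactly sharp, and no rule has a larger worst-case loss than AV priority.

\subsection{HV Priority Assignment}

Drivers cannot accumulate indefinitely, so the constant for HV priority has a different form. For integers $L\ge1$, let $\varphi_L=1-\beta^L$ and
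\begin{equation}
\ell_L=k(1-\beta^{L-1})-\frac{k-\beta}{\eps}\varphi_L=\frac{\beta(1-k)}{\eps}\varphi_L-k\eps\beta^{L-1}.
\label{eq:ell}
\end{equation}
We also use these formulas for $L=\infty$, with $\beta^\infty=0$. Define
\begin{equation}
\gamma_{\HV}=\max_{L<\infty:\ \ell_L>0}\ \frac{q\ell_L}{\ell_L+k(qL+\eps\varphi_L)}.
\label{eq:gH}
\end{equation}
Since $\ell_L$ tends to a positive limit, the maximum exists and lies in $(0,q)$.

By \eqref{eq:ell}, we have $\ell_1=\beta-k$ and $\ell_{L+1}=\beta(\ell_L+1-k)$. The lower bound uses the related sequence
\[
\lo_1=\beta-k,\qquad \lo_{L+1}=\min\{\lo_L+1-k,\ \beta(\lo_L+1-k)\}.
\]
It increases by $1-k$ at each step until $\lo_L+1-k>0$, and it is positive afterwards. Put
\[
M_L=\max\Big\{\frac{\varphi_L}\beta,\ \frac{\lo_L+(1-k)\varphi_L}q\Big\},\qquad
\underline\gamma_{\HV}=\max_{L:\ \lo_L>0}\ \frac{\lo_L}{kL+\varphi_L+M_L}.
\]

\begin{thm}
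\label{thm:hv}
Assume \eqref{eq:range}. Then $C_{\HV}(d)\le(1+\gamma_{\HV})C_*(d)$ for every network and every $d$, and
\[
0<\underline\gamma_{\HV}\le\Gamma(\HV,\AV)\le\Gamma(\HV,*)\le\gamma_{\HV}<\gamma(q).
\]
If also $k\le(1+\beta)/2$, then $\Gamma(\HV,\AV)=\Gamma(\HV,*)=\gamma_{\HV}$.
\end{thm}

\begin{proof}
\underline{Step 1}: We modify an arbitrary split $(a,b)$. Apply Lemma \ref{lem:complete} to $a$ with $c=\beta$. This gives $a'=a+\Delta$ and $b'=b-\Delta$, which satisfy the HV condition. Since $\eps|a'|\le|e'|\le|e|$,
\begin{equation}
\eps|\Delta|\le I.
\label{eq:DI}
\end{equation}
Let
\[
S=\{i:(Tb')_i\ge b_i'\},\qquad J=\sum_{i\notin S}(Tb-b)_i^+.
\]
Because $T$ preserves mass, $|f'|=\sum_{i\in S}(Tb'-b')_i$ and $|f|\ge\sum_{i\in S}(Tb-b)_i+J$. By \eqref{eq:K} and $e'\le e$, the change in cost $D=K(a',b')-K(a,b)$ satisfies
\begin{equation}
D\le-(k-\beta)|\Delta|+k\sum_{i\in S}(\Delta-T\Delta)_i-kJ.
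\label{eq:D}
\end{equation}
For $i\notin S$ we have $b_i'>0$, so Lemma \ref{lem:complete} gives $\Delta_i\ge\beta(T\Delta)_i$.

\underline{Step 2}: We bound $D$ in terms of return times. Consider the Markov chain with transition matrix $\mathbf A$, and let $\tau\in\{1,2,\ldots,\infty\}$ be the first positive time at which it is in $S$. Write $\mathbb P_i$ and $\E_i$ for probability and expectation when it starts at $i$.

Let $v^0$ equal $\Delta$ on $S$ and zero elsewhere. Let $v^{t+1}$ equal $Tv^t$ outside $S$ and zero on $S$. Then
\[
|v^t|=\sum_{i\in S}\Delta_i\,\mathbb P_i(\tau>t),\qquad
\sum_{i\in S}(Tv^t)_i=\sum_{i\in S}\Delta_i\,\mathbb P_i(\tau=t+1).
\]
Since $\Delta\ge\beta T\Delta$ outside $S$, induction on the number of terms gives $\Delta\ge\sum_{t\ge0}\beta^tv^t$. Therefore
\[
\eps|\Delta|\ge\sum_{i\in S}\Delta_i\,\E_i\varphi_\tau,\qquad
\sum_{i\in S}(T\Delta)_i\ge\sum_{i\in S}\Delta_i\,\E_i\beta^{\tau-1}.
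\]
Combining these with \eqref{eq:ell}, \eqref{eq:DI} and \eqref{eq:D}, we obtain for every $\lambda\ge0$
\begin{equation}
D-\lambda I\le\sum_{i\in S}\Delta_i\,\E_i[\ell_\tau-\lambda\varphi_\tau]-kJ.
\label{eq:excursion}
\end{equation}

\underline{Step 3}: We complete the upper bound. Choose
\[
\lambda=\frac{\gamma_{\HV}k\eps}{q-\gamma_{\HV}},\qquad \mu=\frac{\gamma_{\HV}kq}{q-\gamma_{\HV}}.
\]
By \eqref{eq:gH} and $\ell_L\le k$, we have $\ell_L-\lambda\varphi_L\le\min\{\mu L,k\}$ for all $L\le\infty$. Put $g_i=\E_i\min\{\mu\tau,k\}\in[0,k]$. Conditioning on the first step gives $g_i\le\mu+\sum_{j\notin S}\alpha_{ij}g_j$. Multiplying by $b_i$ and summing over all $i$ yields
\[
\sum_{i\in S}b_ig_i\le\mu|b|+\sum_{j\notin S}(Tb-b)_j\,g_j\le\mu|b|+kJ.
\]
This is a truncated form of Kac's return-time argument \cite{Kac}. Since $0\le\Delta\le b$, it follows from \eqref{eq:excursion} that $D\le\lambda I+\mu|b|$.

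Now average this bound and \eqref{eq:avonly}, with weights $1-\gamma_{\HV}/q$ and $\gamma_{\HV}/q$. Using $k\eps-(1-k)=q$, we find
\[
C_{\HV}(d)-K(a,b)\le\gamma_{\HV}\big(|a|+I+k|b|\big)\le\gamma_{\HV}K(a,b).
\]
This proves the cost bound, and hence that both gaps are at most $\gamma_{\HV}$. Moreover, $\ell_L<(1-k)L$ by \eqref{eq:ell}, so $\gamma_{\HV}<\gamma(q)$. Finally, Lemma \ref{lem:transfer} gives $C_{\HV}\le(1+\Gamma(\HV,*))C_*$ on every test network. Keeping prices fixed, we get $\Gamma(\HV,\AV)\le\Gamma(\HV,*)$.

\underline{Step 4}: We prove the lower bound. Fix $L$ with $\lo_L>0$, so that $L\ge2$. Take a directed cycle $1\to2\to\cdots\to L\to1$ with unit demands. Add a feeder of size $M_L$ and leak $\rho=\varphi_L/(\beta M_L)\le1$, whose outgoing rides go to location $1$. Then $I_0=\varphi_L$. Serving the feeder with HVs and the cycle with AVs satisfies the AV condition, so
\[
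C_{\AV}(d)\le M_L+\varphi_L+kL.
\]

Consider any split that satisfies the HV condition, and let $t$ be the fraction of the feeder's rides served by HVs. By Lemma \ref{lem:feeder} and the choice of $M_L$, the feeder has charge at least $M_L+\varphi_L+(1-t)\lo_L$. On the cycle, \eqref{eq:adm} gives $a_{j+1}\ge\beta a_j$ for $j<L$, and then $a_1\ge\min\{1,t\varphi_L+\beta^La_1\}$. Hence $a_1\ge t$.

For $j<L$, we have $e_{j+1}=a_{j+1}-\beta a_j$ and $f_{j+1}=(a_j-a_{j+1})^+$. Define
\[
Q_j=-(k-\beta)\sum_{i=j}^La_i+\sum_{i=j+1}^L(e_i+kf_i).
\]
We claim that $Q_j\ge\lo_{L-j+1}a_j$. This holds for $j=L$. If it holds for $j+1$, then
\[
Q_j\ge-ka_j+k(a_j-a_{j+1})^++(1+\lo_{L-j})a_{j+1}.
\]
As a function of $a_{j+1}$, the right side is affine on $[\beta a_j,a_j]$. It is increasing beyond $a_j$, because $\lo_{L-j}\ge\beta-k>-1$. Its values at the two endpoints are $\beta(\lo_{L-j}+1-k)a_j$ and $(\lo_{L-j}+1-k)a_j$, which proves the claim.

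The cycle therefore has charge at least $kL+Q_1\ge kL+t\lo_L$. Adding the feeder gives
\[
C_{\HV}(d)\ge M_L+\varphi_L+kL+\lo_L,
\]
and Lemma \ref{lem:transfer} yields $\Gamma(\HV,\AV)\ge\underline\gamma_{\HV}$.

\underline{Step 5}: Suppose that $k\le(1+\beta)/2$. Then $\lo_1+1-k=1+\beta-2k\ge0$, so $\lo_L=\ell_L$ for all $L$. Also $\beta(1-k)-q=1+\beta-2k\ge0$, so $M_L$ equals its second entry whenever $\ell_L>0$. Substitution gives $\underline\gamma_{\HV}=\gamma_{\HV}$.
\end{proof}

For $\beta=0.8$ and $k=0.9$, the maximum in \eqref{eq:gH} is at $L=6$. The exact worst-case gaps are $\gamma_{\AV}=2/43\approx4.65\%$ and $\gamma_{\HV}\approx2.36\%$.

Both upper bounds are constructive. Under Assumption \ref{as:standard}, solve the convex problem for $\Phi_*$ and then the linear program of Lemma \ref{lem:complete}. The cheapest of the resulting split and the two single-type fleets achieves the stated guarantee, with prices unchanged.

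The two bounds for HV priority are close when drivers stay for a long time, even if $k>(1+\beta)/2$.

\begin{cor}
\label{cor:expansion}
Fix $\kappa\in(0,1)$ and let $\eps\to0$ with $k=1-\kappa\eps$. Then $\gamma_{\HV}-\underline\gamma_{\HV}=O(\eps^{5/2})$, and
\begin{align*}
\Gamma(\AV,\HV)&=\kappa(1-\kappa)\eps+O(\eps^2),\\
\Gamma(\HV,\AV)&=\kappa(1-\kappa)\eps-\sqrt{2\kappa}\,(1-\kappa)^2\eps^{3/2}+O(\eps^2).
\end{align*}
\end{cor}

\begin{proof}
Both $q$ and $q_A$ equal $(1-\kappa)\eps+O(\eps^2)$. So \eqref{eq:range} holds for small $\eps$, and the first expansion follows from Theorem \ref{thm:av}.

For any fixed $B$, uniformly in $L\le B\eps^{-1/2}$,
\[
\frac{\ell_L}{\eps L}=\beta\kappa\frac{\varphi_L}{\eps L}-\frac{k\beta^{L-1}}L=\kappa-\frac{\kappa\eps L}2-\frac1L+O(\eps).
\]
Since $\varphi_L/L$ decreases in $L$, the left side is at most $\kappa-\kappa B\sqrt\eps/2+O(\eps)$ for larger $L$. Taking $B$ large shows that its maximum is $\kappa-\sqrt{2\kappa\eps}+O(\eps)$, and that any $L$ attaining this value to within $O(\eps)$ is $\Theta(\eps^{-1/2})$. As $\eps\varphi_L/q=O(\eps L)$,
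\[
\frac1{\gamma_{\HV}}=\frac1q+k\min_{L:\ \ell_L>0}\frac{L+\eps\varphi_L/q}{\ell_L}
=\frac1{(1-\kappa)\eps}+\frac1{(\kappa-\sqrt{2\kappa\eps})\eps}+O(1),
\]
and the minimizing $L$ is $\Theta(\eps^{-1/2})$. Inverting shows that $\gamma_{\HV}$ has the second expansion.

It remains to compare the two bounds. Put $w_L=\lo_L+1-k$. Then
\[
\ell_{L+1}-\lo_{L+1}=\beta(\ell_L-\lo_L)+\eps(-w_L)^+.
\]
The sequence $w_L$ starts at $(2\kappa-1)\eps$, increases by $\kappa\eps$ while negative, and then stays nonnegative. So it has fewer than $1/\kappa$ negative terms, and $0\le\ell_L-\lo_L\le\eps^2/\kappa$. At the minimizing $L$, we have $\lo_L=\Theta(\sqrt\eps)$, so $M_L$ equals its second entry. Hence $\underline\gamma_{\HV}\ge\gamma_{\HV}-\eps^2/(\kappa kL)=\gamma_{\HV}-O(\eps^{5/2})$.
\end{proof}

\section{Weighted Priority Assignment}
\label{sec:weighted}

At each location, weighted assignment lies between the two strict priorities. We show that it nevertheless has the same worst-case loss to first order, as does every continuous location-independent rule. Throughout this section, $\kappa\in(0,1)$ is fixed, $k=1-\kappa\eps$, and $\eps\to0$.

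Call a location an \emph{origin} if $(Td)_i=0$, \emph{level} if $(Td)_i=d_i>0$, and \emph{surplus} if $(Td)_i>d_i$. A test network is \emph{layered} if every location is of one of these kinds and the locations can be ordered so that every ride goes forward. Rows of $\mathbf A$ at locations without demand are unrestricted. Let $U$ be the set of surplus locations, and let $N=|\max\{d,Td\}|$.

A \emph{limit state} for a rule $\pi$ is constructed in this order of the locations. At an origin, choose $x_i\in[0,d_i]$ and put $z_i=d_i-x_i$. Elsewhere, put $x_i=(Ta)_i$ and $z_i=(Tb)_i$. In each case the rule determines $a_i$ and $b_i$. For a continuous rule, let $G_\pi$ be the maximum over limit states of the \emph{gain}
\[
\sum_{i\in U}x_i-\kappa|x|.
\]

\begin{lemma}
\label{lem:first}
For a fixed layered test network and a fixed continuous rule $\pi$,
\[
C_\pi(d)=kN-\eps G_\pi+o(\eps).
\]
\end{lemma}

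\begin{proof}
For a $\pi$-state, let $\sigma_i=x_i+z_i-\beta(Ta)_i-(Tb)_i$ on $U$, and let $\sigma_i=x_i+z_i-d_i$ elsewhere. Then $\sigma\ge0$, and
\begin{equation}
|x|+k|z|=kN+k|\sigma|-\eps\Big(k\sum_{i\in U}(Ta)_i-\kappa|x|\Big).
\label{eq:first}
\end{equation}

For the upper bound, use the choices at the origins that attain $G_\pi$. At the other locations, in order, put $x_i=\beta(Ta)_i$. Put $z_i=(Tb)_i$ at surplus locations and $z_i=d_i-x_i$ at level locations, and apply the rule. For small $\eps$, this defines a $\pi$-state with $\sigma=0$. By continuity it tends to the chosen limit state, so \eqref{eq:first} gives the upper bound.

That bound and \eqref{eq:first} show that optimal $\pi$-states have $|\sigma|=O(\eps)$. They are therefore bounded, and each limit point satisfies the rule, $x\ge Ta$, $z\ge Tb$ and $x+z=\max\{d,Td\}$. Such a point is a limit state. Dropping $k|\sigma|$ from \eqref{eq:first} gives the lower bound.
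\end{proof}

\begin{thm}
\label{thm:weighted}
Fix $\kappa\in(0,1)$ and let $\eps\to0$ with $k=1-\kappa\eps$. Then
\[
\Gamma(\pi,\pi')=\kappa(1-\kappa)\eps+o(\eps)
\]
in each of the following cases:
\begin{enumerate}
\item $\pi$ and $\pi'$ are distinct members of $\{\HV,\AV,\W\}$;
\item $\pi$ is a fixed continuous location-independent rule and $\pi'=*$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:all}, since $\gamma(q)=\kappa(1-\kappa)\eps+O(\eps^2)$. Theorem \ref{thm:av} and Corollary \ref{cor:expansion} settle the pairs $(\AV,\HV)$, $(\AV,\W)$ and $(\HV,\AV)$.

For the other cases, let $\nu$ be large. We use two kinds of directed path, each entered at its first location by some flow $c$. A \emph{level path} has $\lfloor(1-\kappa)\nu/c\rfloor$ locations of demand $c$. A \emph{surplus path} has $\lfloor\kappa\nu/c\rfloor$ locations, with strictly decreasing demands in $[c-1/\nu,c)$. In a limit state, every rule satisfies $x_i-((Td)_i-d_i)\le a_i\le x_i$ on these paths. So the HV mass is constant along a level path and falls by at most $1/\nu$ along a surplus path.

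Each network below is layered and has one path of each kind. The number of other locations and their demands do not depend on $\nu$, so $N=\nu+O(1)$. Let $\psi$ and $\psi'$ be the HV shares of the flows entering the surplus path and the level path, respectively. The gain of a limit state is then $\kappa(1-\kappa)(\psi-\psi')\nu+O(1)$. Let $D_\pi$ be the maximum of $\psi-\psi'$ over limit states for $\pi$. For two rules, Lemmas \ref{lem:transfer} and \ref{lem:first} give
\begin{equation}
\liminf_{\eps\to0}\frac{\Gamma(\pi,\pi')}\eps\ge\frac{G_{\pi'}-G_\pi}N=\kappa(1-\kappa)(D_{\pi'}-D_\pi)+O(1/\nu).
\label{eq:reduction}
\end{equation}

Fix $\eta\in(0,1/2)$. In the next three cases, an origin of demand $1$ feeds the first path, which leads to a junction of demand $\eta$. A second origin sends its rides directly to the junction. The junction feeds the second path, which leads to a location without demand.

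\underline{Case 1:} $(\pi,\pi')=(\W,\AV)$. Put the surplus path first, and give the second origin demand $\eta$. Using HVs at the first origin and AVs at the second shows that $D_{\AV}=1$. Under the weighted rule, $\psi'\ge(\psi-1/\nu)/(1+\eta)$, so $D_{\W}\le\eta+1/\nu$.

\underline{Case 2:} $(\pi,\pi')=(\W,\HV)$. Put the level path first, and give the second origin demand $\eta$. Using AVs at the first origin and HVs at the second shows that $D_{\HV}=1$. Under the weighted rule, $\psi\le(\psi'+\eta)/(1+\eta)$, so $D_{\W}\le\eta$.

\underline{Case 3:} $(\pi,\pi')=(\HV,\W)$. Put the surplus path first, and give the second origin demand $1/\eta$. Using HVs at the first origin and AVs at the second shows that $D_{\W}\ge1-\eta$. Under HV priority, the junction holds an HV mass $x\ge\psi-1/\nu$, and $\psi'=\min\{1,x/\eta\}\ge\psi-1/\nu$. Thus $D_{\HV}\le1/\nu$.

In each case, let $\nu\to\infty$ and then $\eta\to0$ in \eqref{eq:reduction}. This proves the first statement.

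For the second, let an origin of demand $4$ send half of its rides to each of two junctions of demand $1$. One junction feeds the surplus path and the other feeds the level path. Both paths lead to a location without demand. The junctions receive identical flows, so $D_\pi=0$ for every location-independent rule $\pi$. Let $\hat\pi$ use AV priority at the junction before the level path and HV priority elsewhere. Choosing $x=z=2$ at the origin gives $D_{\hat\pi}=1$. Since $C_*\le C_{\hat\pi}$, the bound \eqref{eq:reduction} holds for $\Gamma(\pi,*)$ with $\hat\pi$ in place of $\pi'$ on the right. Letting $\nu\to\infty$ completes the proof.
\end{proof}

Taking $\kappa=1/2$ shows that the constant $1/4$ in Theorem \ref{thm:all} cannot be reduced for any ordered pair of the three rules.

\section{Conclusion}
\label{sec:conclusion}

In the model of \cite{WPC}, the choice of priority can change the optimal profit, but never by more than $(1-\beta)/4$ of operating cost. We found the exact worst-case loss of AV priority for all parameters, and that of HV priority outside the range $(1+\beta)/2<k<1$. We also found the leading term of the gap for every pair of the three rules as $\beta\to1$ with $(1-k)/(1-\beta)\in(0,1)$ fixed. For the two strict priorities, when revenue is concave, the guarantees are achieved with one convex program and one linear program.

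For fixed $\beta$, the exact losses of weighted assignment and of HV priority in the remaining range are still open, as is the exact value of $\Gamma(\HV,\W)$. It would also be useful to know how these constants change when locations are not equidistant.

\end{document}
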